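# A short convergence proof for a splitting algorithm for bilevel equilibrium problems involving nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Duc and Muu for strongly monotone equilibrium problems over the common fixed points of finitely many nonexpansive mappings in a real Hilbert space. The hypotheses are theirs: a common fixed point exists, the bifunction is convex and differentiable in its second variable with Lipschitz diagonal gradient, and the step sizes tend to zero, are not summable and have bounded variation. The proof rests on one separation argument and one summation by parts. It uses neither asymptotic regularity of the iterates, nor weak convergence, nor the demiclosedness principle. The only theorems it quotes are the projection theorem and Banach's contraction principle.

**Keywords.** Bilevel Equilibria, Nonexpansive Mapping, Viscosity Approximation, Farkas Lemma, Summation by Parts

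**Mathematics Subject Classification:** 47H09; 47J25; 65K10

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $\mathcal H$ such that
$$S:=\bigcap_{j=1}^N Fix(T_j)\neq\emptyset,$$
and let $f:\mathcal H\times\mathcal H\to\mathbb R$ vanish on the diagonal. We are concerned with the problem
$$\text{Find } x^*\in S:\ f(x^*,y)\ge 0\quad\forall y\in S. \tag{BEF}$$
For strongly monotone $f$ satisfying the assumptions recalled in Section 3, Duc and Muu [7, Theorem 3.1] proved strong convergence of an algorithm that evaluates each $T_j$ separately.

Their iteration can be written as $x^{k+1}=\lambda_kG(x^k)+(1-\lambda_k)T(x^k)$, with $G$ a contraction and $T$ nonexpansive. It is thus an instance of Moudafi's viscosity method [15], and is close to Yamada's hybrid steepest descent method [21]. For constant $G$ it is Halpern's iteration [11]. Under the step size conditions of [7], convergence is due to Wittmann [19] for constant $G$ and to Xu [20] for general $G$. The general case can also be reduced to the constant one, as Suzuki [18] showed (see also [1]).

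The simplest earlier proof that we know is Wittmann's, whose pattern is followed in [7, 20], in the textbook [3, Theorem 30.1] and in the recent formalization [2]. After bounding the iterates, one derives a recursion for $\|x^{k+1}-x^k\|$. A lemma on perturbed recursive inequalities then gives asymptotic regularity, $\|x^k-T(x^k)\|\to0$. Next one extracts a weakly convergent subsequence and locates its limit by the demiclosedness principle. Finally one applies the lemma again, to a recursion for $\|x^k-x^*\|^2$. The weak compactness step can be removed by logical analysis [10, 12], or replaced by a comparison with an implicitly defined path [8, 17], but these proofs still pass through asymptotic regularity. Maingé's argument [14] avoids the first recursion, but it requires an averaged mapping in place of $T$.

In this paper we prove the theorem with a single recursion and no subsequences. The set $S$ is described by linear inequalities, and the iterates satisfy each of them up to a telescoping term and a vanishing error. The optimality condition at $x^*$ is a linear inequality valid on $S$, so it is, up to $\varepsilon$, a nonnegative combination of these. Hence the iterates satisfy it too, up to $\varepsilon$ and a telescoping term. Summation by parts disposes of that term.

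The separate ingredients are classical. The description of $S$ is in [3, Chapter 4], and the separation argument is that of Farkas' lemma for infinite systems [9]. The telescoping inequality is familiar from proofs of Baillon's nonlinear ergodic theorem [4, 5]. Approximation by telescoping terms is Riesz's idea for the mean ergodic theorem [16], and correcting a Lyapunov function by the tail of a series is standard in stochastic approximation [13]. Our contribution is to combine them into a proof of the present theorem. We have not found this proof in the literature.

Section 2 contains two lemmas, and Section 3 the algorithm and its convergence. Section 4, which is not needed for the proof, records the two applications made in [7] and an example.

## 2 Preliminaries

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. By the projection theorem, $P_C$ is well defined and nonexpansive, and $p=P_C(x)$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\le0$ for all $y\in C$. In particular, a point $q$ outside a closed convex cone $K$ can be separated from it: the vector $d=q-P_K(q)$ satisfies $\langle d,q\rangle>0$ and $\langle d,\cdot\rangle\le0$ on $K$.

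**Definition 2.1.** *For $\beta>0$, the bifunction $f$ is called $\beta$-strongly monotone if*
$$f(x,y)+f(y,x)\le-\beta\|x-y\|^2\quad\forall x,y\in\mathcal H.$$

Fix weights $\mu_j>0$ with sum $1$, and let $T:=\sum_j\mu_jT_j$, which is nonexpansive. To each $z\in\mathcal H$ we attach the affine function
$$\ell_z(x):=\|x-T(z)\|^2-\|x-z\|^2=\langle a_z,x\rangle+b_z,$$
where $a_z=2(z-T(z))$ and $b_z=\|T(z)\|^2-\|z\|^2$. The first lemma is known, and we prove it for completeness.

**Lemma 2.1.** *One has $S=Fix(T)=\{x:\ \ell_z(x)\le0\ \ \forall z\in\mathcal H\}$. In particular, $S$ is closed and convex.*

*Proof.* Clearly $S\subset Fix(T)$, and $\ell_z\le0$ on $Fix(T)$ by nonexpansiveness. Conversely, suppose that $\ell_z(x)\le0$ for all $z$. The choice $z=x$ gives $T(x)=x$. Take $u\in S$. Expanding $\|T_j(x)-u\|^2\le\|x-u\|^2$ and averaging over $j$, we get
$$\sum_j\mu_j\|x-T_j(x)\|^2\le2\langle x-T(x),x-u\rangle=0,$$
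so $x\in S$. □

The second lemma is the key to the proof.

**Lemma 2.2.** *Suppose that $0\in S$ and $\langle w,y\rangle\le0$ for all $y\in S$. Let $B$ be a closed ball centered at $0$, and let $\varepsilon>0$. Then there is a finite sum $V(x)=\sum_ic_i\|x-z_i\|^2$, with $c_i\ge0$ and $z_i\in\mathcal H$, such that*
$$\langle w,T(x)\rangle\le\varepsilon+V(x)-V(T(x))\quad\forall x\in B. \tag{1}$$

*Proof.* Let $K\subset\mathcal H\times\mathbb R$ be the closed convex cone generated by the pairs $(a_z,b_z)$. If $(w,0)\notin K$, separation gives a pair $(y,t)$ with
$$\langle w,y\rangle>0,\qquad\langle a_z,y\rangle+tb_z\le0\quad\forall z.$$
After positive scaling we may assume $t\le1$. Since $b_z=\ell_z(0)\le0$, we obtain $\ell_z(y)\le(1-t)b_z\le0$ for all $z$. Thus $y\in S$, which contradicts $\langle w,y\rangle>0$.

Hence $(w,0)\in K$. As $B$ is bounded, some finite nonnegative combination satisfies $\langle w,\cdot\rangle\le\varepsilon+\sum_ic_i\ell_{z_i}$ on $B$. To get (1), evaluate this at $T(x)\in B$ and use
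$$\ell_z(T(x))=\|T(x)-T(z)\|^2-\|T(x)-z\|^2\le\|x-z\|^2-\|T(x)-z\|^2.\qquad\square$$

## 3 The Algorithm and its Strong Convergence

The conditions on $f$ keep the labels they have in Section 3 of [7]. The upper semicontinuity condition (H1) stated there will not be needed.

**Assumption**

(H2) For every $x\in\mathcal H$, the function $f(x,\cdot)$ is convex and differentiable.

(H3) The diagonal gradient $F(x):=\nabla_2f(x,x)$ is Lipschitz on $\mathcal H$ with constant $L>0$.

**ALGORITHM 1** ([7]). Fix $\alpha>L^2/(2\beta)$, where $\beta$ is the modulus of strong monotonicity of $f$, and numbers $\lambda_k>0$ with
$$\lambda_k\to0,\qquad\sum_{k\ge0}\lambda_k=\infty,\qquad\sum_{k\ge1}|\lambda_k-\lambda_{k-1}|<\infty. \tag{2}$$
From an arbitrary $x^0\in\mathcal H$, generate
$$y^k:=x^k-\frac1\alpha F(x^k),\qquad x^{k+1}:=\lambda_ky^k+(1-\lambda_k)T(x^k). \tag{3}$$

**Theorem 3.1.** *Let $S\ne\emptyset$, and let $f$ be $\beta$-strongly monotone and satisfy (H2) and (H3). Then (BEF) has exactly one solution $x^*$, and the iterates of Algorithm 1 satisfy $\|x^k-x^*\|\to0$.*

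*Proof.* The first two steps are the usual preparations, and the third is the new argument.

**Step 1: The solution.** By convexity, $\langle F(x),y-x\rangle\le f(x,y)$. Adding the same inequality with $x$ and $y$ exchanged gives $\langle F(x)-F(y),x-y\rangle\ge\beta\|x-y\|^2$. So $G:=I-F/\alpha$ satisfies
$$\|G(x)-G(y)\|^2\le\Big(1-\frac{2\beta}\alpha+\frac{L^2}{\alpha^2}\Big)\|x-y\|^2.$$
By the choice of $\alpha$, the mapping $G$ is $(1-\gamma)$-Lipschitz for some $\gamma\in(0,1)$.

A point $x\in S$ solves (BEF) exactly when it minimizes $f(x,\cdot)$ on the closed convex set $S$. This means that $\langle F(x),y-x\rangle\ge0$ for all $y\in S$, that is, $x=P_S(G(x))$. By Banach's principle there is exactly one such point $x^*$.

Move the origin to $x^*$. This preserves the recursion $x^{k+1}=\lambda_kG(x^k)+(1-\lambda_k)T(x^k)$. Now $0\in S$, and $v:=G(0)$ satisfies $\langle v,y\rangle\le0$ for all $y\in S$. Discarding finitely many iterations, we may also assume $\lambda_k\le1$ for all $k$.

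**Step 2: The basic estimate.** Let $B$ be the closed ball about $0$ of radius $R:=\max\{\|x^0\|,\|v\|/\gamma\}$. Both $G$ and $T$ map $B$ into itself. Hence every $x^k$ lies in $B$, and
$$\|x^{k+1}-T(x^k)\|\le2R\lambda_k\to0. \tag{4}$$
Moreover,
$$\|x^{k+1}-\lambda_kv\|\le\lambda_k\|G(x^k)-G(0)\|+(1-\lambda_k)\|T(x^k)\|\le(1-\gamma\lambda_k)\|x^k\|,$$
and squaring gives
$$\|x^{k+1}\|^2\le(1-\gamma\lambda_k)\|x^k\|^2+\lambda_k\langle2v,x^{k+1}\rangle. \tag{5}$$

**Step 3: Convergence.** Fix $\varepsilon>0$ and take $V$ from Lemma 2.2 with $w=2v$. The function $V$ is bounded and Lipschitz on $B$, so (1) and (4) yield
$$\langle2v,x^{k+1}\rangle\le2\varepsilon+V(x^k)-V(x^{k+1})\quad\text{for all large }k. \tag{6}$$
To sum by parts, put
$$r_k:=\lambda_kV(x^k)+\sum_{i>k}(\lambda_i-\lambda_{i-1})V(x^i).$$
By (2), the series converges and $r_k\to0$. Also $r_k-r_{k+1}=\lambda_k\big(V(x^k)-V(x^{k+1})\big)$. Thus (5) and (6) give, for large $k$,
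$$\|x^{k+1}\|^2+r_{k+1}\le(1-\gamma\lambda_k)\|x^k\|^2+r_k+2\varepsilon\lambda_k.$$
In terms of $E_k:=\|x^k\|^2+r_k-3\varepsilon/\gamma$, it follows that from some index $m$ on,
$$E_{k+1}\le(1-\gamma\lambda_k)E_k+\lambda_k(\gamma r_k-\varepsilon)\le(1-\gamma\lambda_k)E_k.$$
Therefore $E_n\le E_m\prod_{k=m}^{n-1}(1-\gamma\lambda_k)$, and the product tends to $0$ because $\sum_k\lambda_k=\infty$. We conclude that $\limsup_n\|x^n\|^2\le3\varepsilon/\gamma$. Since $\varepsilon$ was arbitrary, $x^n\to0=x^*$. □

**Remark 3.1.** *The last condition in (2) may be replaced by $\limsup_k\lambda_{k+1}/\lambda_k\le1$, which includes the alternative condition $\lambda_{k+1}/\lambda_k\to1$ of [20]. In that case take $r_k:=\lambda_kV(x^k)$. Since $V$ is nonnegative and bounded on $B$, for large $k$ we have*
$$r_k-r_{k+1}\ge\lambda_k\big(V(x^k)-V(x^{k+1})\big)-\varepsilon\lambda_k.$$
*Step 3 then goes through with $E_k:=\|x^k\|^2+r_k-4\varepsilon/\gamma$.*

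## 4 Special Cases

Both applications in [7] follow from Theorem 3.1 just as they do there. Let $f$, $\alpha$ and $\{\lambda_k\}$ be as in Section 3, and let $C_1,\dots,C_N\subset\mathcal H$ be nonempty closed convex sets.

In the first case the constraints are the variational inequalities
$$x\in C_j,\qquad\langle F_j(x),y-x\rangle\ge0\quad\forall y\in C_j, \tag{7}$$
where each $F_j:\mathcal H\to\mathcal H$ satisfies $\langle F_j(x)-F_j(y),x-y\rangle\ge\eta\|F_j(x)-F_j(y)\|^2$ for a fixed $\eta>0$. For $0<\xi\le2\eta$, expanding the square shows that $I-\xi F_j$ is nonexpansive. So is $T_j:=P_{C_j}\circ(I-\xi F_j)$, and its fixed points are the solutions of (7) by the projection theorem.

In the second case the constraints are the equilibrium problems
$$x\in C_j,\qquad f_j(x,y)\ge0\quad\forall y\in C_j. \tag{8}$$
Here $f_j:C_j\times C_j\to\mathbb R$ vanishes on the diagonal and satisfies $f_j(x,y)+f_j(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$. Fix $r>0$. Combettes and Hirstoaga [6] show that for each $x\in\mathcal H$ there is a unique $z=:T_j(x)\in C_j$ with
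$$f_j(z,y)+\frac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in C_j,$$
that $T_j$ is nonexpansive, and that its fixed points are the solutions of (8).

In either case, if the $N$ constraints have a common solution, Algorithm 1 converges strongly to the unique equilibrium point of $f$ over the set of common solutions.

**An illustrative example.** Let $T$ be a linear isometry. Then $b_z=0$, and for $w=2(z-T(z))$ the function $V(x)=\|x-z\|^2$ satisfies
$$\langle w,T(x)\rangle=V(x)-V(T(x))\quad\forall x\in\mathcal H.$$
If $T$ is a rotation of the plane other than the identity, every $w$ has this form, so (1) holds with one term and $\varepsilon=0$. For a general linear isometry, the inclusion $(w,0)\in K$ says that every vector orthogonal to $Fix(T)$ lies in the closure of the range of $I-T$. This is the fact behind Riesz's proof of the mean ergodic theorem, and Lemma 2.2 is a one-sided nonlinear version of it.

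## 5 Conclusion

We have proved the theorem of Duc and Muu under its original hypotheses from the single recursion (5). Lemma 2.2 and a summation by parts take the place of the recursion for consecutive iterates, weak sequential compactness and the demiclosedness principle. The lemma on perturbed recursive inequalities, used twice in the standard proof, is reduced to the fact that $\prod_k(1-\gamma\lambda_k)=0$.

## References

[1] Aoyama K., Kimura Y.: A note on the hybrid steepest descent methods, arXiv:1101.0881 (2011).

[2] Bai Y., Li Y., Yu J., Liang J.: Formalization of two fixed-point algorithms in Hilbert spaces, arXiv:2602.17064 (2026).

[3] Bauschke H.H., Combettes P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., *Springer* (2017).

[4] Baillon J.-B.: Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris Sér. A* **280**, 1511-1514 (1975).

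[5] Brézis H., Browder F.E.: Nonlinear ergodic theorems, *Bull. Amer. Math. Soc.* **82**, 959-961 (1976).

[6] Combettes P.L., Hirstoaga S.A.: Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.* **6**, 117-136 (2005).

[7] Duc P.M., Muu L.D.: A splitting algorithm for a class of bilevel equilibrium problems involving nonexpansive mappings, preprint dated August 2, 2015.

[8] Dumitru N., Leuştean L.: Rates of metastability for a generalization of the Halpern iteration, arXiv:2611.27798 (2026).

[9] Fan K.: On infinite systems of linear inequalities, *J. Math. Anal. Appl.* **21**, 475-478 (1968).

[10] Ferreira F., Leuştean L., Pinto P.: On the removal of weak compactness arguments in proof mining, arXiv:1810.01508 (2018).

[11] Halpern B.: Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* **73**, 957-961 (1967).

[12] Kohlenbach U.: On quantitative versions of theorems due to F.E. Browder and R. Wittmann, *Adv. Math.* **226**, 2764-2795 (2011).

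[13] Kushner H.J., Yin G.G.: Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., *Springer* (2003).

[14] Maingé P.-E.: The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces, *Comput. Math. Appl.* **59**, 74-79 (2010).

[15] Moudafi A.: Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* **241**, 46-55 (2000).

[16] Riesz F.: Some mean ergodic theorems, *J. London Math. Soc.* **13**, 274-278 (1938).

[17] Shioji N., Takahashi W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.* **125**, 3641-3645 (1997).

[18] Suzuki T.: Moudafi's viscosity approximations with Meir-Keeler contractions, *J. Math. Anal. Appl.* **325**, 342-352 (2007).

[19] Wittmann R.: Approximation of fixed points of nonexpansive mappings, *Arch. Math.* **58**, 486-491 (1992).

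[20] Xu H.-K.: Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.* **298**, 279-291 (2004).

[21] Yamada I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, *North-Holland*, 473-504 (2001).
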